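# Row entropy and covariance matrix estimation under the spectral norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral norm rates for large covariance matrices have mostly been derived one structure at a time. This paper bounds the minimax risk over an arbitrary class of Gaussian covariance matrices of bounded spectral norm. The bound depends only on the row entropy $H(\delta)$, the length of a code for one row that reproduces the matrix within $\delta$ in the absolute spectral norm. Up to logarithmic factors, the error is at most the solution of $n\delta^2=H(\delta)$ for a convex class, and of $n\delta^2=H(\delta)^2$ for any class. A third bound uses only the $\ell_1$ entropy and diameter of individual rows. No sparsity, decay or low rank is assumed, and the off-diagonal part of every row may lie far below the noise level. When the dimension is large enough, none of the three bounds can be improved as a function of the entropy, except by logarithmic factors. For any code on rows, a single data-driven estimator is shown to satisfy an oracle inequality at every positive definite covariance matrix. The results recover the optimal rates for bandable and sparse matrices up to logarithms, and give rates for several classes of dense matrices. The estimators are not claimed to be computationally efficient.

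*Key words:* adaptive estimation, covariance matrix, description length, metric entropy, minimax rate, spectral norm.

## 1. Introduction

The spectral norm is the standard loss for estimating a large covariance matrix, because it controls eigenvalues, principal subspaces and the variances of all linear combinations. When the dimension exceeds the sample size, consistency in this norm requires structure. It is therefore basic to ask which structures suffice.

Many particular answers are known. Banding and thresholding were analyzed by Bickel and Levina (2008a, 2008b) and El Karoui (2008). Optimal rates were found by Cai, Zhang and Zhou (2010) for bandable matrices and by Cai and Zhou (2012) for sparse matrices. See Cai, Ren and Zhou (2016) for a survey.

Let $X^{(1)},\dots,X^{(n)}$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, where $n\ge2$ and $p\ge3$. An unknown mean can be removed at the cost of one observation. Throughout, a *class* is a set $\Theta$ of positive definite matrices with spectral norm $\|\Sigma\|\le M$. Its minimax risk is
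$$R_n(\Theta)=\inf_{\hat\Sigma}\sup_{\Sigma\in\Theta}\mathbb E\|\hat\Sigma-\Sigma\|^2 .$$
For the bandable class $\mathcal C_\alpha$, in which $\sum_{j:|i-j|\ge k}|\sigma_{ij}|\le M_1k^{-\alpha}$ for all $i,k$, this risk is of order $\min\{n^{-2\alpha/(2\alpha+1)}+(\log p)/n,\ p/n\}$. Cai and Yuan (2012) attained it for all $\alpha$ at once by block thresholding. Huang, Ing and Tsay (2026) have recently done so with a data-driven bandwidth.

Cai and Yuan also identified what makes such problems hard. Under the Frobenius norm, a matrix is a collection of rows and the theory of sequence estimation applies to each. The spectral norm does not split in this way, since it involves rows and columns jointly. This suggests the following question. *If each row of $\Sigma$ is simple, in whatever sense, can $\Sigma$ be estimated in the spectral norm?*

At first sight the answer should be negative. Suppose that each row of a matrix equals $\pm p^{-1}(1,\dots,1)$, with arbitrary signs, and that the entries are observed in independent noise of level $n^{-1/2}$. One bit describes a row. Yet for $p\gg n$ no sign can be recovered, and the spectral norm error is of order one.

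This matrix is not symmetric, however. We show that for symmetric matrices the answer is affirmative. Let $H(\delta)$ be the row entropy defined in Section 2. Up to logarithmic factors,
$$R_n(\Theta)\lesssim\inf_\delta\Big\{\delta^2+\frac{M^2H(\delta)}n\Big\}\quad\text{for convex }\Theta,\qquad R_n(\Theta)\lesssim\inf_\delta\Big\{\delta^2+\frac{M^2H(\delta)^2}n\Big\}\quad\text{for all }\Theta .$$
If $H(\delta)\asymp\delta^{-\gamma}$, the two rates are $n^{-2/(\gamma+2)}$ and $n^{-1/(\gamma+1)}$. The bandable class is convex with $\gamma=1/\alpha$. The $\ell_q$ sparse class is not convex and has $\gamma=q/(1-q)$. Thus both classical optimal exponents are instances of these bounds. The bounds apply equally to dense matrices, for example those whose rows are sparse in an arbitrary dictionary.

For Hellinger and quadratic losses, the link between entropy and rates is due to Le Cam (1973), Birgé (1983) and Yang and Barron (1999). Ozminkowski, Jiang and Neykov (2026) developed it for star-shaped classes of covariance matrices under the Frobenius norm. Ma and Wu (2015) treated unitarily invariant norms in several models by volume methods. These results measure the size of the whole parameter space, and the entropy of a band matrix is already proportional to $p$. We are not aware of an earlier spectral norm bound for general classes in terms of the entropy of one row.

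The proofs use symmetry to show that a small sample of rows approximately determines the large singular directions of a matrix. They lead to two norm inequalities for random matrices with no independence assumptions, which may be useful elsewhere.

Section 2 defines row entropy and constructs the adaptive estimator. Section 3 states the results and the technical tools. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in Section 6.

## 2. Row entropy and the estimator

Write $L=\log p$ and $L_n=\log(np)$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $A_i$ for the $i$th row of $A$, $\|A\|_F$ for its Frobenius norm, and $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$.

### 2.1. Row entropy

The *absolute spectral norm* of $A$ is
$$\|A\|_+=\big\|(|A_{ij}|)_{i,j}\big\| .$$
It is the norm compression of Cai and Yuan (2012) with blocks of size one. It satisfies $\|A\|\le\|A\|_+\le\|A\|_F$. Also, $\|A\|_+\le\sqrt{ab}$ if all rows of $A$ have $\ell_1$ norm at most $a$ and all columns have $\ell_1$ norm at most $b$.

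**Definition 1.** A finite set $\mathcal F\subset\mathbb R^p$ is a *$\delta$-codebook* for a set $\mathcal A$ of matrices if for every $A\in\mathcal A$ there is a matrix $F$ with all rows in $\mathcal F$ and $\|A-F\|_+\le\delta$. The *row entropy* $H(\delta)$ of $\Theta$ is the least value of $\log|\mathcal F|$ over its $\delta$-codebooks.

The matrix $F$ need not be symmetric. Giving each row its own codebook changes $H$ by at most $\log p$.

We also use a quantity that involves only one row at a time. Let $H_1(\delta)$ be the largest, over $i$, of the logarithm of the number of $\ell_1$ balls of radius $\delta$ needed to cover $\{\Sigma_i:\Sigma\in\Theta\}$.

### 2.2. The adaptive estimator

A *code* is a function $\ell$ on a countable subset of $\mathbb R^p$ with $\sum_fe^{-\ell(f)}\le1$. For a matrix $F$ with rows in this subset, put $\ell(F)=\max_i\ell(F_i)$. Fix a code and any classes $\Theta_1,\dots,\Theta_N$ with $N\le np$. Define
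$$\Theta(M,\delta,h)=\{\Sigma\succ0:\ \|\Sigma\|\le M,\ \ \|\Sigma-F\|_+\le\delta\text{ for some }F\text{ with }\ell(F)\le h\}.$$

Split the sample into parts of sizes $n_1=\lceil n/2\rceil$ and $n_2=n-n_1$, with uncentered sample covariance matrices $S_1$ and $S_2$. For each nonempty class $\Theta$, fix an estimator $\hat\Sigma_\Theta$ based on the first part whose maximal risk is at most $2R_{n_1}(\Theta)$. We may take it to be symmetric. If $L_n>n$, put $\hat\Sigma=0$. Otherwise proceed as follows.

(a) *Form the candidates.* These are the zero matrix, the $\hat\Sigma_{\Theta_j}$, and the $\hat\Sigma_{\Theta(M,\delta,h)}$. Here $M$ ranges over the integer powers of two in $[\operatorname{tr}S_1/(2p),\,4\operatorname{tr}S_1]$, and both $n\delta/M$ and $h$ range over $\{1,\dots,n\}$.

(b) *Find the directions of disagreement.* For each pair of candidates $A,A'$, take a unit vector $v$ with $|v^{\mathsf T}(A-A')v|=\|A-A'\|$. Let $\mathcal V$ be the set of these vectors.

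(c) *Select.* Let $\hat\Sigma$ be a candidate $A$ that minimizes $\max_{v\in\mathcal V}|v^{\mathsf T}(A-S_2)v|$.

Steps (b) and (c) are minimum distance selection, as in Devroye and Lugosi (2001) and Goldenshluger (2009). The main work is to show that good candidates exist.

## 3. Rates of convergence and adaptivity

**Theorem 3.1.** *For every convex class $\Theta$,*
$$R_n(\Theta)\le CL\inf_{\delta\ge0}\Big\{\delta^2+M^2\,\frac{H(\delta)+L}{n}\Big\}.$$

**Theorem 3.2.** *For every class $\Theta$,*
$$R_n(\Theta)\le CL^6\inf_{\delta\ge0}\Big\{\delta^2+M^2\,\frac{(H(\delta)+L)^2}{n}\Big\}.$$

In the next result, rows and columns are resolved at two different accuracies.

**Theorem 3.3.** *Let $\Theta$ be a class in which each set $\{\Sigma_i:\Sigma\in\Theta\}$ has $\ell_1$ diameter at most $D$. Suppose that $\rho>0$ satisfies*
$$M^2\big(H_1(a)+L\big)\big(H_1(b)+L\big)\le n\rho^2\qquad\text{for all }a,b\in(0,D]\text{ with }ab=\rho^2 .\tag{3.1}$$
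*Then $R_n(\Theta)\le CL^6\rho^2$.*

For instance, if $D\le1$, $M\le2$ and $H_1(\delta)\le\delta^{-\gamma}$, then $R_n(\Theta)\le CL^8n^{-1/(\gamma+1)}$. Theorems 3.2 and 3.3 also hold for the larger loss $\|\cdot\|_+^2$.

The dependence on the entropy cannot be improved in any of the three theorems, except by logarithmic factors.

**Theorem 3.4.** *(a) Let $s\ge1$ be an integer, $p\ge2s$, and $\delta>0$ with $\delta^2\le\frac1{16}\min(1,s/n)$. There is a convex class with $\|\Sigma-I_p\|_+\le\delta$ for all its members, $H(\eta)\le L+s\log(1+\delta/\eta)$ for all $\eta>0$, and $R_n(\Theta)\ge\delta^2/16$.*

*(b) Let $s_1\ge s_2\ge1$ be integers, $0<a\le b$, $ab\le\frac1{32}\min(1,s_1s_2/n)$ and $p\ge4s_1^2b/a$. There is a finite class with $\|\Sigma-I_p\|_+\le\sqrt{ab}$ for all its members, $R_n(\Theta)\ge ab/16$, and*
$$H_1(0)\le s_1\log(3p),\qquad H_1(a)\le s_2\log(3p),\qquad H_1(b)=0 .$$

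To see that Theorem 3.3 is sharp, let $h\ge\log(3p)$ be any nonincreasing function. Take $s_1=\lfloor h(a)/\log(3p)\rfloor$ and $s_2=\lfloor h(b)/\log(3p)\rfloor$. Part (b) gives a class with $H_1\le h$, $D\le 2b$ and risk at least $ab/16$, provided $ab\le c\min\{1,h(a)h(b)/(nL^2)\}$ and $p$ is large enough. The case $a=b$ does the same for Theorem 3.2, and part (a) does so for Theorem 3.1.

The bounds can be attained without knowing the entropy or $M$.

**Theorem 3.5.** *The estimator of Section 2.2 satisfies, for every positive definite $\Sigma$,*
$$\mathbb E\|\hat\Sigma-\Sigma\|^2\le CL^6\inf_F\Big\{\|\Sigma-F\|_+^2+\|\Sigma\|^2\,\frac{(\ell(F)+L_n)^2}{n}\Big\}.$$
*If $\Sigma\in\Theta_j$, it also satisfies $\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\{R_{n_1}(\Theta_j)+\|\Sigma\|^2L_n/n\}$.*

The first inequality is a spectral norm counterpart of the resolvability bound of Barron and Cover (1991). It charges for the longest description of one row, although $F$ has $p$ rows.

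**Remark 1.** The norm $\|\cdot\|_+$ in Definition 1 cannot be replaced by $\|\cdot\|$. Consider the matrices $I_p+zz^{\mathsf T}/p$ with $z\in\{\pm1\}^p$, which cannot be estimated consistently when $p\gg n$. Let $G$ be the adjacency matrix of a fixed $d$-regular graph whose nontrivial eigenvalues are $O(\sqrt d)$. The matrix $I_p+(z_iz_jG_{ij}/d)_{i,j}$ is within $O(d^{-1/2})$ of $I_p+zz^{\mathsf T}/p$ in the spectral norm, and its rows take at most $p2^d$ values.

### 3.1. Main strategy

The analysis rests on three ideas.

- The difference $\Delta$ of two posterior draws is subgaussian for every prior, so it suffices to bound the norm of a subgaussian symmetric matrix with simple rows.
- The leading eigenvector of $\Delta$ is a combination of the rows of $\Delta$, and so has a short description. Averaging $\Delta$ given this description nearly preserves the spectral norm and shrinks the Frobenius norm. In a convex class, this step can be repeated.
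- Without convexity, we use the fact that a sample of rows is also a sample of columns. It shows some entries of every other row, which is enough to identify that row approximately in the codebook. This gives a small family of linear tests that detects every large $\Delta$.

### 3.2. Concentration inequality

**Definition 2.** A random symmetric matrix $\Delta$ with finitely many values is *$\varepsilon$-subgaussian* if, for every event $E$ determined by $\Delta$ with $\mathbb P(E)>0$,
$$\|\mathbb E(\Delta\mid E)\|_F^2\le\varepsilon^2\log\{1/\mathbb P(E)\}.\tag{3.2}$$

**Theorem 3.6.** *For every class $\Theta$, we have $R_n(\Theta)\le\sup\mathbb E\|\Delta\|^2$, where the supremum is over $\varepsilon$-subgaussian $\Delta$ with values in $\Theta-\Theta$, and $\varepsilon^2=32M^2/n$. The same holds with $\|\cdot\|_+$ in place of $\|\cdot\|$ on both sides.*

For a scalar mean in Gaussian noise, subgaussianity of the posterior error appears in Guo, Wu, Shamai and Verdú (2011).

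### 3.3. Row compression inequalities

**Theorem 3.7.** *Let $\mathcal K$ be a convex set of symmetric matrices with a $\delta$-codebook $\mathcal F$, and put $h=\log(7p|\mathcal F|)$. Every $\varepsilon$-subgaussian $\Delta$ with values in $\mathcal K$ satisfies*
$$\mathbb E\|\Delta\|^2\le CL(\delta^2+\varepsilon^2h).$$

The nonconvex inequality uses a weaker form of approximation, which covers both $H$ and $H_1$. Call a finite set $\mathcal F$ an *$(a,b)$-codebook* for $\mathcal A$ if every $A\in\mathcal A$ admits $F$ with rows in $\mathcal F$ such that
$$\sum_{i\in U,\,j\in V}|A_{ij}-F_{ij}|\le a|U|+b|V|\qquad\text{for all }U,V\subset\{1,\dots,p\}.$$

**Theorem 3.8.** *Let $\mathcal A$ be a set of symmetric matrices whose rows have $\ell_1$ norm at most $D$, and let $\rho,\varepsilon>0$. Suppose that for every $\theta>0$ with $\max(\rho\theta,\rho/\theta)\le D$ there is a $(\rho\theta,\rho/\theta)$-codebook $\mathcal F_\theta$. Suppose also that $h_\theta=\log(7p|\mathcal F_\theta|)$ satisfies $h_\theta h_{1/\theta}\le\rho^2/\varepsilon^2$ for these $\theta$. Then every $\varepsilon$-subgaussian $\Delta$ with values in $\mathcal A$ satisfies*
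$$\mathbb E\|\Delta\|_+^2\le CL^6\rho^2.$$

## 4. Examples

**Bandable and sparse matrices.** Treat $M$ and $M_1$ as constants. For $\mathcal C_\alpha$, keep the entries with $|i-j|<k$ and round them to multiples of $M/(np)$. This gives $H(M_1k^{-\alpha}+M/n)\le CkL_n$, and Theorem 3.1 yields $R_n\lesssim L_n^2n^{-2\alpha/(2\alpha+1)}$.

Now suppose that $\max_i\sum_j|\sigma_{ij}|^q\le s$, where $0<q<1$ and $s\ge1$. Keep and round the entries exceeding $n^{-1/2}$ in absolute value. This gives $H(sn^{-(1-q)/2}+M/n)\le Csn^{q/2}L_n$, and Theorem 3.2 yields $R_n\lesssim L_n^8s^2n^{-(1-q)}$. Up to logarithms, these are the rates of Cai, Zhang and Zhou (2010) and Cai and Zhou (2012).

**Rows that are sparse in a dictionary.** Suppose that each row is a linear combination of at most $s$ out of $N$ known vectors. Different rows may use different vectors, and no condition is placed on the dictionary. Rows with fewer than $s$ change points are an example.

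Every row has Euclidean norm at most $M$. A net of radius $M/(n\sqrt p)$ for this ball in each of the possible subspaces gives $H(M/n)\le s\log(3Nn\sqrt p)$. By Theorem 3.2,
$$R_n(\Theta)\le CM^2L^6\,\frac{s^2\log^2(Nnp)}{n}.$$
So the rate $s^2/n$, which is optimal for the coordinate basis when $s^2\le c\min(n,p)$, holds up to logarithms for every dictionary of polynomial size.

**Rows with simple level sets.** Suppose that the entries are nonnegative and that every set $\{j:\sigma_{ij}\ge t\}$, $t>0$, belongs to a known family of VC dimension $V\ge1$. This holds with $V\le Cd^2$ for sites in $\mathbb R^d$ if each row decreases with an unknown Mahalanobis distance through an unknown link. Both the distance and the link may depend on the row, and no rate of decay is required.

For $1/n\le\eta\le1$, round the entries down to the grid $M(1+\eta)^{-l}$, $l\ge 0$, and replace those below $\eta M/p$ by zero. The error in each entry is at most $\eta\sigma_{ij}+\eta M/p$. A rounded row is determined by $CL_n/\eta$ level sets, so Sauer's lemma gives $H(2\eta M)\le CVL_n^2/\eta$. By Theorem 3.2,
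$$R_n(\Theta)\le CM^2L_n^8\,V/\sqrt n .$$

**Rows from a convex function class.** Let $W$ be a known matrix with nonnegative entries and $\|W\|\le M$. Suppose that $\sigma_{ij}=W_{ij}\,g_i(j)$ for $i\ne j$, where each $g_i$ lies in a known convex set $\mathcal G\subset\mathbb R^p$. Assume that the $\ell_\infty$ entropy of $\mathcal G$ at each scale $\eta\le1$ is at most $A\eta^{-\gamma}$, with $A\ge1$. Then $H(2\eta M)\le A\eta^{-\gamma}+\log(2p/\eta)$, and Theorem 3.1 gives
$$R_n(\Theta)\le CM^2L\big\{(A/n)^{2/(\gamma+2)}+L_n/n\big\}.$$
This is the usual regression rate for one function, although there are $p$ unknown functions.

For example, let $\mathcal G$ be the absolute convex hull of $N$ vectors in $[-1,1]^p$. Sampling from the hull and Hoeffding's inequality give $\gamma=2$ and $A=CL\log(2N)$. The rate is then $n^{-1/2}$ up to logarithms, and this exponent cannot be improved in general. Indeed, take $M=2$ and $W_{ij}=1/p$, and let the vectors be the rows of a Sylvester–Hadamard matrix of order $p>s=\lceil\sqrt n\rceil$. Apply Lemma 4 below to the normalized rows, with $\psi$ the constant one and $\tau=1/(4s)$. It gives $R_n(\Theta)\ge1/(256s)$.

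## 5. Discussion

The bounds are sharp given the entropy, but they need not be sharp for each class. The rows of a Toeplitz matrix, for instance, share their parameters, and row entropy ignores this. The logarithmic factors have not been optimized. On $\mathcal C_\alpha$, block thresholding avoids them and is easy to compute. Our estimators come from a minimax theorem, and we give no efficient algorithm.

In the upper bounds for a fixed class, normality enters only through Theorem 3.6. Theorems 3.7 and 3.8 apply to any symmetric matrix problem in which (3.2) can be verified.

Two questions remain open. One is the rate when each row chooses among a few convex models, a case between Theorems 3.1 and 3.2. The other is whether small row entropy of $\Sigma^{-1}$ suffices for estimation.

## 6. Proofs

The tools of Sections 3.2 and 3.3 are proved first, followed by the main theorems. Two elementary lemmas are proved at the end.

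### 6.1. Proof of Theorem 3.6

The argument is the same for both norms. Consider the estimators with values in $\{A:0\preceq A\preceq MI_p\}$, identified up to Lebesgue null sets. They form a convex weak\* compact subset of $L^\infty$. The risk at each $\Sigma$ is convex and continuous in $L^2(P_\Sigma)$, where $P_\Sigma$ is the law of the sample. It is therefore weak\* lower semicontinuous.

The minimax theorem of Fan (1953) permits the exchange of minimum and supremum for a function that is convex and lower semicontinuous on a compact convex set in one argument, and concave in the other. It thus suffices to bound the Bayes risk of every finitely supported prior.

Draw $\Sigma$ from such a prior, and let $\Sigma'$ be a posterior draw that is independent of $\Sigma$ given the data. Put $\Delta=\Sigma-\Sigma'$. By Jensen's inequality, the posterior mean has Bayes risk at most $\mathbb E\|\Delta\|^2$. It remains to verify (3.2).

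Let $S=n^{-1}\sum_iX^{(i)}X^{(i)\mathsf T}$. Let $B$ be symmetric with $M\|B\|\le n/4$, and let $x_j$ be the eigenvalues of $\Sigma^{1/2}B\Sigma^{1/2}/n$. Then $|x_j|\le1/4$, and
$$\log\mathbb E\big(e^{\langle B,S-\Sigma\rangle}\mid\Sigma\big)=n\sum_j\big\{-x_j-\tfrac12\log(1-2x_j)\big\}\le2n\sum_jx_j^2\le\frac{2M^2\|B\|_F^2}n .$$
Now $\Delta=(S-\Sigma')-(S-\Sigma)$, and the two terms have the same law. By the Cauchy–Schwarz inequality,
$$\mathbb Ee^{\langle B,\Delta\rangle}\le\exp(8M^2\|B\|_F^2/n)\qquad\text{if }M\|B\|\le n/8 .$$
Let $G=\mathbb E(\Delta\mid E)$, so that $\|G\|\le M$. Jensen's inequality gives $\mathbb P(E)e^{\langle B,G\rangle}\le\mathbb Ee^{\langle B,\Delta\rangle}$. Taking $B=nG/(16M^2)$ yields $\mathbb P(E)\le\exp\{-n\|G\|_F^2/(32M^2)\}$. ∎

### 6.2. Proof of Theorem 3.7

The following lemma combines Maurey's sampling argument [Pisier (1981); see also Frieze, Kannan and Vempala (2004)] with a median of means. The median handles the approximation error, on which we have only first moment control.

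**Lemma 1.** *For each integer $r\ge1$ there is a set $\mathcal W_r\subset\mathbb R^p$ with $|\mathcal W_r|\le e^{5rh}$ and the following property. For every $A\in\mathcal K$ and every unit vector $u$, some $w\in\mathcal W_r$ satisfies*
$$\|w-Au\|^2\le28\delta^2+84\|A\|_F^2/r .$$

*Proof.* Let $F$ approximate $A$ as in Definition 1. For $u_i\ne0$, put
$$c_i=\operatorname{sgn}(u_i)\big\lceil2/\max(|u_i|,p^{-1/2})\big\rceil,\qquad\pi_i=u_i/c_i .$$
Then $|c_i|\le3\sqrt p$, $|u_ic_i|\le3$, and $\sum_i\pi_i\le\frac12\sum_i(u_i^2+|u_i|p^{-1/2})\le1$.

Let $(Y,Z)=(c_iF_i,c_iA_i)$ with probability $\pi_i$, and $(Y,Z)=(0,0)$ with the remaining probability. Whatever $A$ and $u$ are, $Y$ lies in a fixed set of at most $(6\sqrt p+1)|\mathcal F|\le e^h$ vectors. Since $A$ is symmetric, $\mathbb EZ=Au$. Moreover,
$$\mathbb E\|Z\|^2\le3\|A\|_F^2,\qquad z_j:=\mathbb E|Y_j-Z_j|=\sum_i|u_i||A_{ij}-F_{ij}|,\qquad\|z\|\le\delta .$$

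Let $\bar Y$ be the mean of $r$ independent copies of $Y$. Then
$$\mathbb E|\bar Y_j-(Au)_j|\le s_j:=z_j+(\mathbb EZ_j^2/r)^{1/2}.$$
Let $w$ be the coordinatewise median of five independent copies of $\bar Y$. If $|w_j-(Au)_j|>x$, then at least three copies err by more than $x$. This has probability at most $\min\{1,10(s_j/x)^3\}$. Integration gives $\mathbb E(w_j-(Au)_j)^2\le3\cdot10^{2/3}s_j^2\le14s_j^2$.

Since $\sum_js_j^2\le2\delta^2+6\|A\|_F^2/r$, some realization of $w$ satisfies the claim. It is a function of $5r$ values of $Y$. ∎

Put $\gamma^2=\delta^2+14\varepsilon^2h$ and $\beta^2=112\gamma^2$. To each value of $\Delta$, attach a unit vector $u$ and a sign $s$ with $\Delta u=s\|\Delta\|u$. Attach also the integers
$$r=\lfloor\|\Delta\|_F^2/\gamma^2\rfloor+1,\qquad m=\lfloor\|\Delta\|^2/\gamma^2\rfloor\in\{0,\dots,r-1\},$$
and, by Lemma 1, a vector $w\in\mathcal W_r$ with $\|w-\Delta u\|\le\beta$. Let $\xi=(r,m,s,w)$ and
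$$\Delta'=\mathbb E(\Delta\mid\xi).$$
By convexity, $\Delta'$ takes values in $\mathcal K$. It is $\varepsilon$-subgaussian, because $\mathbb E(\Delta'\mid E)=\mathbb E(\Delta\mid E)$ for events $E$ determined by $\xi$.

*The Frobenius norm shrinks.* For a given $r$, the variable $\xi$ has at most $2re^{5rh}$ values. Give each of them the weight $2^{-r}(2r)^{-1}e^{-5rh}\ge e^{-7rh}$. The weights sum to at most one, so the Shannon entropy of $\xi$ is at most $7h\,\mathbb Er$. Averaging (3.2) over the values of $\xi$ gives
$$\mathbb E\|\Delta'\|_F^2\le7\varepsilon^2h\,\mathbb Er\le\tfrac12\gamma^2+\tfrac12\mathbb E\|\Delta\|_F^2 .\tag{6.1}$$

*The spectral norm is nearly preserved.* We claim that, pointwise,
$$\|\Delta\|^2\le\|\Delta'\|^2+4\beta^2+\gamma^2 .\tag{6.2}$$
Fix $\xi$ and put $\lambda_0=\gamma\sqrt m$, so that $\lambda_0^2\le\|\Delta\|^2\le\lambda_0^2+\gamma^2$. The claim is immediate if $\lambda_0^2\le2\beta^2$.

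Otherwise $w\ne0$. The angle $\phi$ between $v=w/\|w\|$ and $u$ satisfies $\|\Delta\|\,|\sin\phi|\le\beta$. Therefore
$$s\,v^{\mathsf T}\Delta v\ge\|\Delta\|(1-2\sin^2\phi)\ge\|\Delta\|-2\beta^2/\|\Delta\|\ge\lambda_0-2\beta^2/\lambda_0>0 .$$
Since $s$, $v$ and $\lambda_0$ are functions of $\xi$, the same lower bound holds for $s\,v^{\mathsf T}\Delta'v$. Hence $\|\Delta'\|^2\ge\lambda_0^2-4\beta^2$, which proves (6.2).

Now apply the map $\Delta\mapsto\Delta'$ a total of $k=\lceil\log_2(2p)\rceil$ times. By (6.1), (6.2) and $\|\Delta\|_F^2\le p\|\Delta\|^2$,
$$\mathbb E\|\Delta\|^2\le449k\gamma^2+\gamma^2+2^{-k}\mathbb E\|\Delta\|_F^2\le(449k+1)\gamma^2+\tfrac12\mathbb E\|\Delta\|^2 .$$
The theorem follows. ∎

### 6.3. Proof of Theorem 3.8

We need a standard sampling fact, which is proved in Section 6.7.

**Lemma 2.** *Consider a family of at most $e^h$ subsets of a finite set $V$, where $h\ge1$, and let $d>0$. There are $q\in(0,1]$ and $T\subset V$ with $|T|\le6h|V|/d$ such that every $Z$ in the family satisfies*
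$$|Z|/2-d\le|Z\cap T|/q\le2|Z|+d .$$

Put $\Gamma=\rho^2/\varepsilon^2$. If $\rho>D$, the theorem holds because $\|\Delta\|_+\le D$. Otherwise $\theta=1$ is admissible, so $\Gamma\ge L\ge1$. The core of the proof is deterministic.

**Lemma 3.** *There is an absolute constant $C_0$ such that the following holds for each $\lambda\ge C_0L^2\rho$. There are sets $\mathcal B_1,\mathcal B_2,\dots$ of matrices of Frobenius norm one, with $|\mathcal B_r|\le e^{C\Gamma r}$, such that every $A\in\mathcal A$ with $\lambda<\|A\|_+\le2\lambda$ satisfies*
$$\langle A,B\rangle\ge c\lambda L^{-3}\sqrt r\qquad\text{for some }r\ge1\text{ and }B\in\mathcal B_r .$$

Step 1 of the proof is the usual comparison of the spectral norm with rectangle densities, as in Bilu and Linial (2006). Step 2 is in the spirit of the containers of Kleitman and Winston (1982). Step 3 is an Occam's razor argument [Blumer et al. (1987)].

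*Proof.* Let $\kappa\le1/1600$ be a small absolute constant, to be fixed in Step 3. Until then, the constants $c,C$ do not depend on $\kappa$.

*Step 1: a densest rectangle.* Let $m_\tau(U,V)$ be the number of $(i,j)\in U\times V$ with $|A_{ij}|>\tau$. Let $\mathcal T=\{2^k\lambda:k\in\mathbb Z\}$ and
$$\Lambda=\max_{\tau\in\mathcal T}\ \max_{U,V\ne\varnothing}\ \frac{\tau\,m_\tau(U,V)}{\sqrt{|U||V|}} .$$
The maximum exists, since the ratio is at most $\tau p$ and vanishes for $\tau\ge2\lambda$.

We first bound $\Lambda$ from below. A unit vector with entries $x_1\ge\dots\ge x_p\ge0$ is a nonnegative combination of the vectors $\mathbf 1_{\{1,\dots,k\}}/\sqrt k$. The total weight is $\sum_kx_k(\sqrt k-\sqrt{k-1})\le(1+L)^{1/2}$. Hence, for $\tau\in\mathcal T$, the matrix with entries $\tau\mathbf 1\{|A_{ij}|>\tau\}$ has spectral norm at most $(1+L)\Lambda$. Also,
$$|A_{ij}|\le\frac{\lambda}{2p}+\sum_{\tau\in\mathcal T,\ \lambda/(4p)<\tau\le\lambda}\tau\,\mathbf 1\{|A_{ij}|>\tau\}.$$
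Thus $\lambda\le\lambda/2+CL^2\Lambda$, so $\Lambda\ge c\lambda/L^2$. Choose $C_0$ so that this implies $\rho\le\kappa\Lambda$.

Let $(t,I,J)$ attain the maximum. Since $\Lambda/p\le t\le\lambda$, we have $t=2^{-K}\lambda$ with $0\le K\le CL$. Put
$$m=m_t(I,J),\qquad\mu=tm=\Lambda\sqrt{|I||J|},\qquad\nu=\frac{|I||J|}m=\frac{t\mu}{\Lambda^2}\ge1,\qquad\theta=\sqrt{|J|/|I|}.$$
Then $\Lambda\theta=\mu/|I|\le D$ and $\Lambda/\theta=\mu/|J|\le D$, so $\theta$ and $1/\theta$ are admissible. Let $F$ and $G$ approximate $A$ with rows in $\mathcal F_\theta$ and $\mathcal F_{1/\theta}$, respectively. Put
$$e_{ij}=|A_{ij}-F_{ij}|+|A_{ij}-G_{ji}| .$$
For all $U,V$ and all $\tau\in\mathcal T$, maximality and the symmetry of $A$ give
$$\tau\,m_\tau(U,V)\le\mu\sqrt{\frac{|U||V|}{|I||J|}},\qquad\sum_{U\times V}e_{ij}\le2\kappa\mu\Big(\frac{|U|}{|I|}+\frac{|V|}{|J|}\Big).\tag{6.3}$$

*Step 2: a rectangle with a short description.* Apply Lemma 2 to the $p$ sets $Z_j=\{i\in I:|F_{ij}|>t/2\}$, with $h=L$ and $d=m/(48|J|)$. This gives $q$ and $T\subset I$ with $|T|\le CL\nu$. Define
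$$J^*=\{1\le j\le p:|Z_j\cap T|>2qd\}.$$
Then $|Z_j|>d/2$ for $j\in J^*$, and $|Z_j|\le6d$ for $j\notin J^*$.

If $i\in Z_j$, then $|A_{ij}|>t/4$ or $e_{ij}>t/4$. So by (6.3), the ratio $x=|J^*|/|J|$ satisfies
$$xm/96\le\sum_{j\in J^*}|Z_j|\le4m\sqrt x+8\kappa m(1+x).$$
It follows that $x\le C$.

If $i\in I$ and $|A_{ij}|>t$, then $i\in Z_j$ or $e_{ij}>t/2$. Therefore
$$m_t(I,J\setminus J^*)\le6d|J|+8\kappa m\le m/4 .$$

Construct $I^*$ in the same way from the sets $\{j\in J:|G_{ji}|>t/2\}$, using a sample $T'\subset J$ with $|T'|\le CL\nu$. Then $|I^*|\le C|I|$ and $m_t(I\setminus I^*,J)\le m/4$. For $R=I^*\times J^*$ we conclude that
$$\mu^*:=\sum_R|A_{ij}|\mathbf 1\{|A_{ij}|>t\}\ge\frac\mu2,\qquad\sum_Re_{ij}\le C\kappa\mu,\qquad\tau\,m_\tau(I^*,J^*)\le C\mu\quad(\tau\in\mathcal T).\tag{6.4}$$

*Step 3: decoding the rows.* For $0\le k\le K$, let $\tau_k=2^kt$ and $d_k=\kappa\mu/(L\tau_k|I^*|)$. Apply Lemma 2, with $h=h_\theta$ and $d=d_k$, to the sets
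$$Z_{i,f}=\{j\in J^*:|f_j-G_{ji}|>\tau_k/6\},\qquad i\in I^*,\ f\in\mathcal F_\theta .$$
This gives $T_k\subset J^*$ with $|T_k|\le C\kappa^{-1}h_\theta L2^k\nu$.

For $i\in I^*$, let $\hat A^k_i$ be the first $f$, in a fixed ordering of $\mathcal F_\theta$, that minimizes $|Z_{i,f}\cap T_k|$. It depends on $G$ only through the rows $G_j$ with $j\in T_k$. Comparing it with $f=F_i$, Lemma 2 gives
$$|Z_{i,\hat A_i^k}|\le4|Z_{i,F_i}|+4d_k .$$

Let $\mathcal E_k=\{(i,j)\in R:|\hat A^k_{ij}-A_{ij}|>\tau_k/4\}$, and let $b_k$ be the number of $(i,j)\in R$ with $e_{ij}>\tau_k/12$. If $(i,j)\in\mathcal E_k$, then $j\in Z_{i,\hat A^k_i}$ or $e_{ij}>\tau_k/12$. If $j\in Z_{i,F_i}$, then $e_{ij}>\tau_k/12$. Hence $|\mathcal E_k|\le5b_k+4d_k|I^*|$. Since $\sum_k\tau_kb_k\le24\sum_Re_{ij}$ and $K\le CL$,
$$\sum_{k=0}^K\tau_k|\mathcal E_k|\le C\kappa\mu\le\mu/16 ,\tag{6.5}$$
where we now fix $\kappa$ small enough for the last inequality.

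*Step 4: chaining the signs.* Put $P^{-1}=0$. For $0\le k\le K$, let $P^k_{ij}=\operatorname{sgn}\hat A^k_{ij}$ if $(i,j)\in R$ and $|\hat A^k_{ij}|>\tau_k/2$. Otherwise let $P^k_{ij}=P^{k-1}_{ij}$. A sign assigned at stage $k$ to an entry outside $\mathcal E_k$ is the sign of $A_{ij}$. We claim that on $R$,
$$A_{ij}P^K_{ij}\ge|A_{ij}|\mathbf 1\{|A_{ij}|>t\}-4\sum_k\tau_k\mathbf 1\{(i,j)\in\mathcal E_k\}.\tag{6.6}$$

Suppose first that $|A_{ij}|>t$, and take $k\le K$ with $\tau_k<|A_{ij}|\le2\tau_k$. If the entry lies in no $\mathcal E_l$ with $l\ge k$, it receives the correct sign at stage $k$ and keeps it. If it lies in such an $\mathcal E_l$, the loss is at most $2|A_{ij}|\le4\tau_l$. Suppose next that $|A_{ij}|\le t$. The left side of (6.6) is then nonnegative unless the entry lies in some $\mathcal E_l$, in which case it is at least $-t\ge-\tau_l$. This proves the claim.

By (6.4)–(6.6), the increments $Q^k=P^k-P^{k-1}$ satisfy
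$$\sum_k\langle A,Q^k\rangle=\langle A,P^K\rangle\ge\mu^*/2 .$$
The entries of $Q^k$ are bounded by $2$. A nonzero entry lies in $R$, and either belongs to $\mathcal E_k$ or has $|A_{ij}|>\tau_k/4$. Thus
$$\sum_k\tau_k\|Q^k\|_F^2\le4\sum_k\tau_k\big\{|\mathcal E_k|+m_{\tau_k/4}(I^*,J^*)\big\}\le C\mu^* .$$
Here the terms $\tau_km_{\tau_k/4}$ with $k\le1$ are bounded by (6.4), and those with $k\ge2$ sum to at most $8\mu^*$.

Put $r_k=\lceil L2^k\nu\rceil$, so that $r_k\le4L\tau_k\mu^*/\Lambda^2$. By the Cauchy–Schwarz inequality,
$$\sum_k\sqrt{r_k}\,\|Q^k\|_F\le CL\mu^*/\Lambda .$$
Hence, for some $k$ with $Q^k\ne0$, the matrix $B=Q^k/\|Q^k\|_F$ satisfies
$$\langle A,B\rangle\ge c(\Lambda/L)\sqrt{r_k}\ge c\lambda L^{-3}\sqrt{r_k}.$$

*Step 5: counting.* Let $\mathcal B_r$ consist of all matrices $B$ obtained in this way with $r_k=r$, as $A$ varies. Given $\lambda$ and the codebooks, $B$ is determined by the following data.

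- The integers $K,k,|I|,|J|$ and the integer parts of the two thresholds $2qd$ in Step 2. These have at most $e^{CL}$ joint values, and they determine $t$ and $\theta$.
- The lists $(i,F_i)_{i\in T}$ and $(j,G_j)_{j\in T'}$, which then determine $R$. Each has length at most $Cr$, and an item has at most $e^{h_\theta}$ or $e^{h_{1/\theta}}$ values.
- The list of triples $(l,j,G_j)$ with $l\le k$ and $j\in T_l$. It has length at most $Ch_\theta r$, and an item has at most $e^{Ch_{1/\theta}}$ values.

Since $h_\theta h_{1/\theta}\le\Gamma$, we obtain $|\mathcal B_r|\le e^{C\Gamma r}$. ∎

We now prove the theorem. If $\|B\|_F=1$ and $x>0$, then (3.2), applied to the event $\{\langle\Delta,B\rangle\ge x\}$, shows that this event has probability at most $e^{-x^2/\varepsilon^2}$. Let $\lambda_j=2^jC_1L^3\rho$ for $j\ge0$. If the absolute constant $C_1$ is large enough, Lemma 3 gives
$$\mathbb P(\lambda_j<\|\Delta\|_+\le2\lambda_j)\le\sum_{r\ge1}\exp\{\Gamma r(C-c^2C_1^24^j)\}\le2e^{-4^j}.$$
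Therefore $\mathbb E\|\Delta\|_+^2\le\lambda_0^2\big(1+\sum_{j\ge0}4^{j+1}\cdot2e^{-4^j}\big)\le CL^6\rho^2$. ∎

### 6.4. Proofs of Theorems 3.1–3.3

By Theorem 3.6, it suffices to consider an $\varepsilon$-subgaussian $\Delta$ with values in $\Theta-\Theta$, where $\varepsilon^2=32M^2/n$.

Let $\mathcal F$ be a smallest $\delta$-codebook for $\Theta$. Then $\mathcal F-\mathcal F$ is a $2\delta$-codebook for $\Theta-\Theta$, and $h=\log(7p|\mathcal F-\mathcal F|)\le2H(\delta)+3L$. If $\Theta$ is convex, so is $\Theta-\Theta$, and Theorem 3.1 follows from Theorem 3.7.

For any $\Theta$, the error of this approximation summed over $U\times V$ is at most $2\delta\sqrt{|U||V|}\le\delta\theta|U|+(\delta/\theta)|V|$, for every $\theta>0$. So Theorem 3.8 applies with $\mathcal F_\theta=\mathcal F-\mathcal F$, $\rho=\delta+\varepsilon h$ and $D=M\sqrt p$. This proves Theorem 3.2.

For Theorem 3.3, apply Theorem 3.8 with $23\rho$ in place of $\rho$. For an admissible $\theta$, both $\rho\theta$ and $\rho/\theta$ are at most $D$. For each row index, take a smallest $\ell_1$ cover of radius $\rho\theta$, and let $\mathcal F_\theta$ consist of all differences of two centers of the same cover. This is a $(2\rho\theta,0)$-codebook for $\Theta-\Theta$, and $h_\theta\le4\{H_1(\rho\theta)+L\}$. By (3.1),
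$$\varepsilon^2h_\theta h_{1/\theta}\le512\rho^2\le(23\rho)^2,$$
as required. ∎

### 6.5. Proof of Theorem 3.4

Part (a) uses a hypercube of the kind introduced for this problem by Cai, Zhang and Zhou (2010). The following lemma is proved in Section 6.7.

**Lemma 4.** *Let $\varphi_1,\dots,\varphi_s,\psi$ be orthonormal, and let $\tau>0$ satisfy $\max(s,n)\tau^2\le1/16$. Suppose that $\Theta$ contains*
$$\Sigma_\omega=I_p+\tau\sum_{i\le s}\omega_i(\varphi_i\psi^{\mathsf T}+\psi\varphi_i^{\mathsf T})\qquad\text{for all }\omega\in\{0,1\}^s .$$
*Then $R_n(\Theta)\ge s\tau^2/16$.*

For (a), let $\varphi_i$ be the $i$th coordinate vector, $\psi=s^{-1/2}\mathbf 1_{\{s+1,\dots,2s\}}$ and $\tau=\delta/\sqrt s$. Take $\Theta=\{\Sigma_\omega:\omega\in[0,1]^s\}$. Rounding $\omega$ down to multiples of $\eta/\delta$ gives the entropy bound, and Lemma 4 gives the risk bound.

Part (b) follows the two-directional method of Cai and Zhou (2012), with unequal row and column sparsities. Put $\tau^2=ab/(2s_1s_2)$. Then $n\tau^2\le1/64$ and $s_1s_2\tau^2\le1/64$.

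*A sparse problem.* Let $U$ consist of $s_2$ groups of size $s_1$, and let $V$ consist of $s_1$ groups of size $2s_1$. For each pair of groups, choose a uniformly random injection of the group in $U$ into the group in $V$. Choose also uniform signs $\omega_i$, $i\in U$, with all choices independent. Let $A_{ij}=\tau\omega_i$ if one of the injections maps $i$ to $j$, and $A_{ij}=0$ otherwise. Each row of $A$ has $s_1$ nonzero entries, and each column has at most $s_2$. Put
$$\Sigma^\circ=\begin{pmatrix}I&A\\A^{\mathsf T}&I\end{pmatrix},\qquad\text{so that }\|\Sigma^\circ-I\|\le1/8 .$$

For $v=\mathbf 1_V/\sqrt{|V|}$ and $i\in U$, we have $(\Sigma^\circ v)_i=\omega_i\tau/\sqrt2$. Hence $\|\hat\Sigma-\Sigma^\circ\|^2$ is at least $\tau^2/2$ times the number of $i\in U$ with $\operatorname{sgn}(\hat\Sigma v)_i\ne\omega_i$. We show that any guess of $\omega_i$ errs with probability at least $1/4$. The Bayes risk is then at least $s_1s_2\tau^2/8=ab/16$.

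Condition on all rows of $A$ except the $i$th. The nonzero positions of row $i$ are independent, and each is uniform on $s_1+1$ elements of its group. Let $A_0$ be $A$ with row $i$ set to zero, and put $Q=(I-A_0^{\mathsf T}A_0)^{-1}$. By the Neumann series, the absolute row and column sums of $Q$ are at most $2$.

Let $P_x$ be the law of the sample when row $i$ equals $x$, and let $\Sigma_x$ be the corresponding covariance matrix. A Gaussian integral gives
$$\int\frac{dP_x\,dP_{x'}}{dP_0}=\det\{I-\Sigma_0^{-1}(\Sigma_x-\Sigma_0)\Sigma_0^{-1}(\Sigma_{x'}-\Sigma_0)\}^{-n/2}=(1-x^{\mathsf T}Qx')^{-n}.$$
Since $|x^{\mathsf T}Qx'|\le2s_1\tau^2\le1/2$, this is at most $\exp(2n|x^{\mathsf T}Qx'|)$.

Fix $\omega_i$, and let $x,x'$ be independent draws of the row. The vector $z_j=|(Qx')_j|$ satisfies $\max_jz_j\le2\tau$ and $\sum_jz_j\le2s_1\tau$. Let $V_l$ denote the groups of $V$. Using $e^y\le1+2y$ on $[0,1]$,
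$$\mathbb E_x\exp(2n|x^{\mathsf T}Qx'|)\le\prod_l\Big(1+\frac{4n\tau}{s_1+1}\sum_{j\in V_l}z_j\Big)\le e^{8n\tau^2}\le e^{1/8}.$$
For either sign, the mixture is thus within total variation distance $\frac12(e^{1/8}-1)^{1/2}<\frac14$ of $P_0$. The two mixtures are within $1/2$ of each other, which gives the error probability claimed.

*Adjusting the row sums.* Put $k=\lceil s_1b/(s_2a)\rceil$, so that $k|U|+|V|\le4s_1^2b/a\le p$. Let $O$ be an isometry into $\mathbb R^p$ that sends each coordinate of $U$ to the normalized indicator of its own $k$ coordinates, and each coordinate of $V$ to its own single coordinate. Let $\Theta$ consist of the matrices $I_p+O(\Sigma^\circ-I)O^{\mathsf T}$.

Then $O^{\mathsf T}X\sim N(0,\Sigma^\circ)$, and the orthogonal component of $X$ is independent of it and has a known law. Also $\|\hat\Sigma-\Sigma\|\ge\|O^{\mathsf T}\hat\Sigma O-\Sigma^\circ\|$. So the lower bound carries over.

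A row coming from $U$ has at most $(3p)^{s_1}$ values, and its off-diagonal $\ell_1$ norm is $s_1\tau/\sqrt k\le a$. A row coming from $V$ has at most $(3p)^{s_2}$ values, and its off-diagonal $\ell_1$ norm is at most $s_2\tau\sqrt k\le b$. The bounds on $H_1$ and on $\|\Sigma-I_p\|_+$ follow. ∎

### 6.6. Proof of Theorem 3.5

Both claims are immediate if $L_n>n$, so assume $L_n\le n$. Let $A^*$ be a candidate closest to $\Sigma$. Let $\Psi(A)$ be the criterion in step (c), and put $\zeta=\Psi(\Sigma)$. By the choice of $\mathcal V$,
$$\|\hat\Sigma-A^*\|\le\Psi(\hat\Sigma)+\Psi(A^*)\le2\Psi(A^*)\le2\|A^*-\Sigma\|+2\zeta .$$

Given the first part of the sample, each $v^{\mathsf T}S_2v$ has the law of $(v^{\mathsf T}\Sigma v)\chi^2_{n_2}/n_2$. Moreover, $\log|\mathcal V|\le CL_n$. We use the inequality $\mathbb P(|\chi^2_m-m|>2\sqrt{mx}+2x)\le2e^{-x}$ of Laurent and Massart (2000). With a union bound, it gives $\mathbb E\zeta^2\le C\|\Sigma\|^2L_n/n$. Hence
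$$\mathbb E\|\hat\Sigma-\Sigma\|^2\le18\,\mathbb E\|A^*-\Sigma\|^2+C\|\Sigma\|^2L_n/n .\tag{6.7}$$
This proves the second claim.

For the first claim, fix $F$. The zero candidate gives $\|A^*-\Sigma\|\le\|\Sigma\|$, which suffices if $\|\Sigma-F\|_+>\|\Sigma\|$ or $\ell(F)>n$. Otherwise, let $M$ be the power of two in $[\|\Sigma\|,2\|\Sigma\|)$. Let $\delta$ and $h$ be the smallest grid values with $\delta\ge\|\Sigma-F\|_+$ and $h\ge\ell(F)$.

Then $\Sigma\in\Theta(M,\delta,h)$. This class has $H(\delta)\le h$, because at most $e^h$ vectors have $\ell(f)\le h$. Its estimator is a candidate whenever $\operatorname{tr}S_1/\operatorname{tr}\Sigma\in[1/2,2]$. By Chebyshev's inequality, this fails with probability at most $8/n_1$. Therefore
$$\mathbb E\|A^*-\Sigma\|^2\le2R_{n_1}\big(\Theta(M,\delta,h)\big)+8\|\Sigma\|^2/n_1 .$$
Since $\delta\le\|\Sigma-F\|_++M/n$ and $h\le\ell(F)+1$, Theorem 3.2 and (6.7) complete the proof. ∎

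### 6.7. Proofs of Lemmas 2 and 4

*Proof of Lemma 2.* Put $q=\min(1,3h/d)$. If $q=1$, take $T=V$. Otherwise, include each element of $V$ in $T$ independently with probability $q$. Markov's inequality applied to $\exp(\pm|Z\cap T|)$ shows that each of the two required inequalities fails with probability at most $e^{-qd}=e^{-3h}$. So all of them hold with probability at least $1-2e^{-2h}>1/2$. Also, $|T|\le2q|V|$ with probability at least $1/2$. Some $T$ has both properties. ∎

*Proof of Lemma 4.* We have $\|\Sigma_\omega-I_p\|\le\tau\sqrt s\le1/4$. Let $\omega$ and $\omega'$ differ in one place. The matrix $\Sigma_{\omega'}^{-1/2}(\Sigma_\omega-\Sigma_{\omega'})\Sigma_{\omega'}^{-1/2}$ has two nonzero eigenvalues, each at most $4\tau/3\le1/3$ in absolute value. Since $x-\log(1+x)\le x^2$ in this range, the Kullback–Leibler divergence between the two sample laws is at most $2n\tau^2\le1/8$. Their total variation distance is therefore at most $1/2$.

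Under the uniform prior, any guess of $\omega_i$ thus errs with probability at least $1/4$. Finally,
$$\|\hat\Sigma-\Sigma_\omega\|^2\ge\sum_i(\varphi_i^{\mathsf T}\hat\Sigma\psi-\tau\omega_i)^2 .$$
The $i$th term is at least $\tau^2/4$ whenever rounding $\varphi_i^{\mathsf T}\hat\Sigma\psi/\tau$ to $\{0,1\}$ misses $\omega_i$. ∎
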